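# The exact condition-number exponent of schedule-independent linear tracking over asynchronous signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Followers on an undirected signed network must track a leader, and each of them hears its neighbors at unpredictable instants at most $h\ge2$ steps apart. We determine how fast this can be done by linear protocols whose coefficients are common to all agents and independent of the schedule. The protocols may vary in time, have unlimited memory and exchange any number of variables. We take the worst case over schedules and over networks of any size whose grounded Laplacian has spectrum in $[1/\kappa,1]$, with repelling edges allowed. For fixed $h$ and large $\kappa$, the asymptotic number of steps per digit of accuracy is, within a factor $O(\log^2\kappa)$,
$$\kappa^{\gamma_h},\qquad \gamma_h=\frac{\pi}{2\pi-2\arcsin\frac{h-1}{h+1}}\in\Big(\frac12,1\Big).$$
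The main result is the lower bound, which holds even if each follower changes its update period only once. An explicit time-invariant filter attains the exponent. Consequently, for general linear agents with an input matrix of full row rank, the largest growth rate that these protocols can track uniformly over these networks is $\kappa^{-\gamma_h}$, within the same factor.

## 1. Introduction

In a multi-agent system (MAS) with two opposed camps, local interaction can drive one camp to the state of a leader and the other to its negative. This behavior, called bipartite tracking, grew out of Altafini's model [1]. Dynamics on signed networks are surveyed in [2].

Shi, Zheng, Shao and Cheng [3] studied bipartite tracking when every follower interacts at its own instants, at most $h$ steps apart, and receives nothing in between. Using products of sub-stochastic matrices, they showed that an exponentially unstable leader can be tracked if the input matrix has full row rank. The growth rate admitted by their condition [3, (6.5)] can be exponentially small in the product of $h$ and the depth of the network. Chen *et al.* [4] recently gave a sufficient instability bound for switching networks. These results leave open how much instability can really be tolerated. Equivalently, one may ask how fast a static leader can be tracked.

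Without asynchrony the answer is classical. On an undirected network with condition number $\kappa$, a constant gain needs order $\kappa$ steps per digit, and the optimal polynomial iteration needs order $\sqrt\kappa$ [5]. Yi *et al.* [6] showed that one memory tap already gives the best worst-case rate among protocols with local memory taps. A fixed delay does not change the exponent $1/2$ [7].

Much less is known under asynchrony. Chow *et al.* [8] proved convergence of asynchronous second-order Richardson iterations, but only for parameters that exclude the accelerated ones. Vasin and Gasnikov [9] used potential theory to show that relative gradient errors of constant size rule out the $\sqrt\kappa$ rate for linear-span methods.

An adversary who controls the direction of such errors can substitute a fixed nonsymmetric matrix whose eigenvalues fill a sector. The number $\gamma_h$ is the conformal exponent at the vertex of a sector of half-angle $\arcsin\frac{h-1}{h+1}$. A schedule is a far weaker adversary. It only switches coordinates on and off, and constant update rates leave the averaged spectrum real. We show that it nevertheless forces this exponent.

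The contributions are as follows. All of them concern linear protocols with common, schedule-independent coefficients on undirected networks.

I) Every such protocol needs at least a constant times $\kappa^{\gamma_h}/\log^2\kappa$ steps per digit on some network (Theorem 5.1). This covers Chebyshev steps, momentum, restarts, filters of any order and the exchange of internal states. To our knowledge, no bound beyond the synchronous one was known for this class.

II) A time-invariant filter of order $O(\log^2\kappa)$, driven by relative positions alone, needs $O(\kappa^{\gamma_h}\log^2\kappa)$ steps per digit (Theorem 6.2).

III) For general linear agents with an input matrix of full row rank, the instability margin for uniform tracking is $\kappa^{-\gamma_h}$ up to logarithms (Theorem 7.1).

The positive results apply in particular to the undirected structurally balanced networks of [3]. The networks in the lower bound may contain repelling edges, and they depend on the protocol and the horizon. We do not know whether the exponent improves when repelling edges are forbidden.

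The lower bound starts from a duality argument in the spirit of performance estimation [10], with the interpolation condition for symmetric matrices from [11]. The new step shows that one change of update period forces an angle between past and future in the dual certificate. That such an angle limits growth is an idea of Helson and Szegő [12]; see [13, 14] for finite-dimensional versions. The upper bound combines Bode's constant-phase loop [15], its rational approximation [16] and the circle criterion [17].

Section 2 fixes the model. Sections 3–5 prove the lower bound. Section 6 constructs the protocol, Section 7 treats general linear agents, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Matrix notations

The Euclidean and spectral norms are written $\|\cdot\|$, and $\top$ denotes transposition. An integer $h\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $h$ and may change between lines. We assume that $\kappa$ is sufficiently large in terms of $h$, and put $\lambda=1/\kappa$. Define $\delta$, $\phi\in(0,\pi/2)$ and $\alpha$ by
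$$\delta=\sin\phi=\frac{h-1}{h+1},\qquad \cos\phi=\frac{2}{h^{1/2}+h^{-1/2}},\qquad \alpha=2-\frac{2\phi}{\pi}=\frac1{\gamma_h}\in(1,2).$$

A *signal* is a vector $v=(v(0),\dots,v(T-1))$ with $v(k)\in\mathbb R^d$. For an interval $I$ of integers, $|I|$ is its cardinality, and $v_I$ equals $v$ on $I$ and zero elsewhere. Triangularity of a matrix acting on signals always refers to its $d\times d$ blocks.

### 2.2. Signed network

The leader has index $0$ and the followers have indices $1,\dots,n$. Agent $i$ belongs to the camp $\sigma_i\in\{\pm1\}$, with $\sigma_0=1$. The edges carry real coefficients $b_{i0}$ and $b_{ij}=b_{ji}$, with $b_{ii}=0$. If the agents offer values $\zeta_j$, follower $i$ can measure
$$\sum_{j=0}^n b_{ij}(\zeta_i-\sigma_i\sigma_j\zeta_j).$$
The structurally balanced model of [3] has $b_{ij}=|a_{ij}|$. An edge with $b_{ij}<0$ is repelling, as in [2].

The grounded Laplacian $\mathscr H\in\mathbb R^{n\times n}$ has entries $\mathscr H_{ii}=\sum_{j=0}^nb_{ij}$ and $\mathscr H_{ij}=-b_{ij}$ for $i\ne j$. Let $\mathcal H_\kappa$ be the class of networks, of any size, with $\lambda I\preceq\mathscr H\preceq I$. Every symmetric matrix in this range comes from such a network.

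### 2.3. Asynchronous setting

A *schedule* is a sequence $\theta(k)\in\{0,1\}$ with at least one $1$ in any $h$ consecutive positions. Each follower has its own schedule $\theta_i$.

The lower bound uses only the following *test schedules*, where $t\in\mathbb Z$ and $0\le l<h$:

- $\theta^{t,l,+}(k)=1$ exactly when $k\ge t$ or $k\equiv l\pmod h$;
- $\theta^{t,l,-}(k)=1$ exactly when $k<t$ or $k\equiv l\pmod h$.

Their restrictions to $\{0,\dots,T-1\}$ form a finite set $\mathcal F$, which contains the constant schedule $1$. To a schedule $\theta$ we associate the matrix $\Theta=\operatorname{diag}(\theta(0)I_d,\dots,\theta(T-1)I_d)$.

### 2.4. Linear protocols

Until Section 7 the leader is static and the followers are first-order agents, $x_i(k+1)=x_i(k)+u_i(k)\in\mathbb R$.

**Definition 2.1.** A *linear protocol* with horizon $T$ consists of a dimension $d$, vectors $a_k,g_k\in\mathbb R^d$ and matrices $G_{kl}\in\mathbb R^{d\times d}$. The messages, measurements and final positions are
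$$\begin{aligned}
\zeta_i(k)&=a_kx_i(0)-\sum_{l<k}G_{kl}w_i(l),\\
w_i(k)&=\theta_i(k)\sum_{j=0}^nb_{ij}\big(\zeta_i(k)-\sigma_i\sigma_j\zeta_j(k)\big),\qquad w_0(k)=0,\\
x_i(T)&=x_i(0)-\sum_{l<T}g_l^\top w_i(l).
\end{aligned}$$
The coefficients may depend on $\kappa$, $h$ and $T$, but not on the agent, the network or the schedules.

Put $e_i=\sigma_ix_i-x_0$ and $\xi_i=\sigma_i\zeta_i-\zeta_0$. Stacking over time gives the error system
$$\xi_i=a\,e_i(0)-G\Theta_iy_i,\qquad y_i=\sum_{j=1}^n\mathscr H_{ij}\xi_j,\qquad e_i(T)=e_i(0)-g^\top\Theta_iy_i. \tag{2.1}$$
Since $G$ is strictly lower triangular, (2.1) has exactly one solution for each $e(0)$.

The *error* of a protocol is the supremum of $\|e(T)\|/\|e(0)\|$ over $\mathcal H_\kappa$, all schedules and all $e(0)\ne0$. Let $E_T$ be the infimum of this error over all linear protocols.

**Remark 2.2.** The model includes unacknowledged losses between controller and actuator, as in [3, Section 9], with at most $h-1$ losses in a row at each agent. Indeed, a linear combination of past relative positions is the measurement of the same combination of past positions.

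Independence of the schedule is an essential assumption. Followers that know their update instants and adapt their coefficients to them can use one measurement in every $h$ steps. They then need only $O(h\sqrt\kappa)$ steps per digit.

# Part I

Fix a linear protocol and a number $\varepsilon$ strictly larger than its error on the test schedules. In Sections 3–5 we bound $\varepsilon$ from below.

## 3. Reduction to triangular matrices

We first replace the network by an inequality for one follower. For $s\in\mathbb R$, a signal $y$ and $\theta\in\mathcal F$, put
$$\xi=as-G\Theta y,\qquad s'=s-g^\top\Theta y,\qquad p=y-\lambda\xi,\qquad q=\xi-y .$$

**Lemma 3.1.** *There is a matrix $N$ with $N+N^\top\succ0$ such that, for all $s$, $y$ and $\theta\in\mathcal F$,*
$$s'^2+p^\top Nq\le\varepsilon^2s^2. \tag{3.1}$$

*Proof.* Let $\mathcal K$ be the convex hull of the pairs $(s'^2-\varepsilon^2s^2,\ pq^\top)$ with $s^2+\|y\|^2=1$ and $\theta\in\mathcal F$. It is compact. Let $\mathcal C$ be the closed cone of pairs whose first entry is nonnegative and whose second is symmetric positive semidefinite.

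Suppose that $\mathcal K$ meets $\mathcal C$. Absorbing the convex weights by scaling, we obtain triples $(s_i,y_i,\theta_i)$, $1\le i\le n$, with
$$\sum_i(s_i^2+\|y_i\|^2)=1,\qquad \sum_is_i'^2\ge\varepsilon^2\sum_is_i^2,\qquad P^\top Q=Q^\top P\succeq0 .$$
Here $P$ and $Q$ have rows $p_i^\top$ and $q_i^\top$.

Put $\Gamma=P^\top(P+Q)\succeq P^\top P$ and $Z=P\Gamma^\dagger P^\top$, where $\dagger$ denotes the pseudoinverse. Then $Z$ is symmetric and $Z^2\preceq Z$, so $0\preceq Z\preceq I$. Since $\ker\Gamma\subseteq\ker P$, also $Z(P+Q)=P$.

As $p_i+q_i=(1-\lambda)\xi_i$, the matrix $\mathscr H=\lambda I+(1-\lambda)Z$ satisfies $y_i=\sum_j\mathscr H_{ij}\xi_j$. We have thus solved (2.1) on a network in $\mathcal H_\kappa$, with $e_i(0)=s_i$. If all $s_i$ vanish, so do all $y_i$, contrary to the normalization. Otherwise the error is at least $\varepsilon$, contrary to the choice of $\varepsilon$.

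Hence $\mathcal K$ and $\mathcal C$ can be strictly separated. There are $\tau\ge0$ and $N$ with $N+N^\top\succeq0$ such that
$$\tau(s'^2-\varepsilon^2s^2)+p^\top Nq<0\quad\text{whenever } s^2+\|y\|^2=1 .$$
By compactness we may increase $\tau$ slightly and add a small positive multiple of $I$ to $N$. Division by $\tau$ gives (3.1). ∎

Let $\Pi_t$ be the coordinate projection onto the times $k\ge t$. For $\theta\in\mathcal F$ define
$$X_\theta=G\Theta,\qquad Y_\theta=X_\theta(I+\lambda X_\theta)^{-1},\qquad M_\theta=N+(1-\lambda)NY_\theta .$$

**Lemma 3.2.** *After a change of coordinates on signals, $N$ and all $\Theta$ are lower triangular, $G$ is strictly lower triangular, $N+N^\top\succ0$, and the following hold.*

1. *$p^\top M_\theta p\ge0$ for all $p$ and all $\theta\in\mathcal F$.*
2. *$|p^\top N(a-\lambda Y_1a)|\le4\varepsilon(p^\top M_1p)^{1/2}$ for all $p$.*
3. *$\lambda a^\top Na\ge1-\varepsilon^2$.*
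4. *The constant schedule has $\Theta=I$. For each $t$ there is a matrix $K_t=\Pi_tK_t(I-\Pi_t)$ such that*
$$\frac1h\sum_l\Theta^{t,l,+}=\frac1hI+\Big(1-\frac1h\Big)(\Pi_t+K_t),\qquad \frac1h\sum_l\Theta^{t,l,-}=I-\Big(1-\frac1h\Big)(\Pi_t+K_t).$$

*Proof.* All principal submatrices of $N$ are invertible. Block elimination therefore gives an invertible upper triangular $U$ for which $U^{-1}N$ is lower triangular. Put $O=U^{-\top}$ and replace
$$N,\ G,\ \Theta,\ a,\ g\quad\text{by}\quad O^\top NO,\ \ O^{-1}GO,\ \ O^{-1}\Theta O,\ \ O^{-1}a,\ \ O^\top g .$$
This preserves (3.1) and gives the triangularity. Since $O$ is lower triangular, $O^{-1}\Pi_tO=\Pi_t+K_t$ with $K_t$ as stated. This proves 4.

For fixed $s$ and $\theta$, the map $y\mapsto p$ is bijective, and $\xi=s(a-\lambda Y_\theta a)-Y_\theta p$. Since $-q=p-(1-\lambda)\xi$, inequality (3.1) implies
$$0\le\varepsilon^2s^2-(1-\lambda)s\,p^\top N(a-\lambda Y_\theta a)+p^\top M_\theta p .$$
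Taking $s=0$ gives 1. The discriminant in $s$ gives 2, because $\lambda\le1/2$. Taking $s=1$ and $y=0$ in (3.1) gives 3. ∎

We keep these coordinates for the rest of Part I. Each $M_\theta$ is lower triangular and has the same diagonal blocks as $N$.

## 4. Growth of the triangular matrices on time windows

Define two norms on signals by
$$\|v\|_N=(v^\top Nv)^{1/2},\qquad [v]=\max_I\|v_I\|_N ,$$
where the maximum is over intervals. Restriction to an interval does not increase $[v]$.

Let $\Omega_L$ be the least number such that
$$v^\top M_\theta v\le\Omega_L|I|^\alpha[v]^2$$
for all $\theta\in\mathcal F$, all intervals with $|I|\le L$ and all $v$ supported in $I$. Then $\Omega_1=1$ and $\Omega_L$ is nondecreasing. Splitting an interval in two and using Lemma 3.2(1) gives $\Omega_{2L}\le4\Omega_L$.

We shall show that $\Omega_L$ stays bounded until $L^\alpha$ is almost $\kappa$.

**Lemma 4.1.** *There is $C_1=C_1(h)\ge1$ such that, if $u$ and $v$ are supported in intervals $I$ and $J$ of length at most $L$, then for all $\theta\in\mathcal F$,*
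$$|u^\top NY_\theta v|\le C_1\Omega_L(|I||J|)^{\alpha/2}[u][v].$$

*Proof.* It suffices to bound $B(u,v)=u^\top(M_\theta-N)v$ when $[u],[v]\le1$.

If $I$ precedes $J$, then $B(u,v)=0$. If $I$ follows $J$, then $v^\top M_\theta u=v^\top Nu=0$. The Cauchy–Schwarz inequality for the symmetric parts gives
$$|u^\top M_\theta v|\le2\Omega_L(|I||J|)^{\alpha/2},\qquad |u^\top Nv|\le2. \tag{4.1}$$

Let $\beta_j$ be the supremum of $|B(u,v)|$ when $I=J$ has length at most $\min\{2^j,L\}$. Then $\beta_0=0$. Halving $I$ gives
$$\beta_j\le2\beta_{j-1}+4\Omega_L2^{(j-1)\alpha}.$$
Since $\alpha>1$, we get $\beta_j\le C\Omega_L2^{j\alpha}$, which settles the case $I=J$.

In general, cut $I$ and $J$ at the ends of $I\cap J$. This leaves at most nine pairs of intervals, and the two intervals in each pair are equal or disjoint. ∎

The matrix $M_\theta$ is not affine in $\Theta$, but on short windows it nearly is. Put $M=(1-\lambda)NG$ and $R_\theta=(1-\lambda)N(X_\theta-Y_\theta)$, so that
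$$M_\theta=N+M\Theta-R_\theta. \tag{4.2}$$
Call $L$ *short* if $8C_1\lambda\Omega_LL^\alpha\le1$.

**Lemma 4.2.** *Let $D$ be an interval.*

1. *If $v$ is supported in $D$, then $[v]\le4\sup u^\top Nv$, where $u$ ranges over signals supported in $D$ with $[u]\le1$.*
2. *Let $L$ be short and $|D|\le L$. If $u$ and $v$ are supported in subintervals $I$ and $J$ of $D$, then*
$$|u^\top R_\theta v|\le C\lambda\Omega_L^2L^\alpha(|I||J|)^{\alpha/2}[u][v].$$

*Proof.* Let $s$ be the supremum in 1. For an initial segment $I$ of $D$, triangularity gives $\|v_I\|_N^2=v_I^\top Nv\le[v]s$. Every subinterval is a difference of two initial segments. Hence $[v]^2\le4[v]s$, which proves 1.

For $v$ supported in $D$ put $Y_Dv=(Y_\theta v)_D$. If $u$ is also supported in $D$, then $u^\top NY_Dv=u^\top NY_\theta v$. Part 1 and Lemma 4.1 give, for $v$ supported in $J$,
$$[Y_Dv]\le4C_1\Omega_L(L|J|)^{\alpha/2}[v].$$
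In particular $\lambda Y_D$ has norm at most $1/2$ with respect to $[\cdot]$.

We have $X_\theta-Y_\theta=\lambda Y_\theta(I-\lambda Y_\theta)^{-1}Y_\theta$. By triangularity,
$$u^\top N(X_\theta-Y_\theta)v=\lambda u^\top NY_\theta v',\qquad v'=(I-\lambda Y_D)^{-1}Y_Dv .$$
Here $v'$ is supported in $D$ and $[v']\le2[Y_Dv]$. Another application of Lemma 4.1 proves 2. ∎

The next lemma is where asynchrony enters. Let $W=\frac12(M_1+M_1^\top)\succeq0$. Apart from error terms, the lemma says that past and future make an angle of at least $\phi$ with respect to $W$.

**Lemma 4.3.** *Let $u^-$ be supported at times $k<t$ and $u^+$ at times $k\ge t$. Then*
$$\begin{aligned}
2u^{+\top}Wu^-\le{}&\cos\phi\,\big(u^{-\top}Wu^-+u^{+\top}Wu^+\big)\\
&+C\big(\|u^-\|_N^2+\|u^+\|_N^2\big)+C\max|u^\top R_\theta u'|,
\end{aligned} \tag{4.3}$$
*where the maximum is over $\theta\in\mathcal F$ and $u,u'\in\{u^-,u^+\}$.*

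*Proof.* Let $\bar\Theta^+$ and $\bar\Theta^-$ be the two averages in Lemma 3.2(4). Put
$$p_+=h^{1/2}u^--u^+,\qquad p_-=u^--h^{1/2}u^+,$$
and abbreviate
$$\Delta=u^{-\top}Mu^-+u^{+\top}Mu^+,\qquad \Delta'=\Big(1-\frac1h\Big)h^{1/2}\,u^{+\top}MK_tu^- .$$
The row vector $u^{-\top}M$ annihilates both $u^+$ and $K_tu^-$. Therefore
$$\begin{aligned}
p_+^\top M\bar\Theta^+p_+&=\Delta-h^{-1/2}u^{+\top}Mu^--\Delta',\\
p_-^\top M\bar\Theta^-p_-&=\Delta-h^{1/2}u^{+\top}Mu^-+\Delta'.
\end{aligned}$$

Apply Lemma 3.2(1) to $p_\pm$ with the schedules $\theta^{t,l,\pm}$. Substitute (4.2), average over $l$ and add the two inequalities. The term $\Delta'$ cancels. It follows that
$$(h^{1/2}+h^{-1/2})\,u^{+\top}Mu^--2\Delta$$
is at most the second line of (4.3).

Divide by $h^{1/2}+h^{-1/2}$ and substitute $M=M_1-N+R_1$. The terms containing $N$ and $R_1$ are again bounded by that line. Finally, $u^{+\top}M_1u^-=2u^{+\top}Wu^-$. ∎

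**Lemma 4.4.** *There is $C_2=C_2(h)\ge1$ such that every short $L$ satisfies*
$$\Omega_L\le C_2(1+\mathcal E),\qquad \mathcal E=\lambda\Omega_L^2L^\alpha\log^2(2L).$$

*Proof.* Let $v$ be supported in an interval $D$ of length $m\le L$, with $[v]\le1$. We must show that $v^\top M_\theta v\le Cm^\alpha(1+\mathcal E)$. The case $m=1$ is trivial, so let $m\ge2$.

**Step I: test signals.** Put $r=1-1/m$ and $\nu=2-\alpha=2\phi/\pi$. Expand
$$f(z)=(1-rz)^{-\nu/2}=\sum_{k\ge0}f_kz^k,\qquad f_k=r^k\prod_{i=1}^k\Big(1-\frac{\alpha}{2i}\Big).$$
The coefficients are positive and decreasing, and $f_k\le r^k(k+1)^{-\alpha/2}$. Set $f_k=0$ for $k<0$. For $t\in\mathbb Z$ define
$$u_t^+(k)=f_{k-t}\,v(k),\qquad u_t^-(k)=f_{t-1-k}\,v(k).$$

We estimate the error terms of (4.3) for these signals. If $t>\max D$, then $u_t^+=0$. Otherwise let $j_0$ be the distance from $t$ to $D$. Then
$$u_t^+=\sum_{j\ge j_0}(f_j-f_{j+1})\,v_{[t,t+j]}, \tag{4.4}$$
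so $\|u_t^+\|_N\le f_{j_0}\le r^{j_0}$. Summation by parts gives
$$\begin{aligned}
\sum_{j\ge j_0}(f_j-f_{j+1})\,\big|[t,t+j]\cap D\big|^{\alpha/2}
&\le\sum_{i=0}^{m-1}f_{j_0+i}\big((i+1)^{\alpha/2}-i^{\alpha/2}\big)\\
&\le r^{j_0}\sum_{i=0}^{m-1}\frac1{i+1}\le Cr^{j_0}\log(2m).
\end{aligned}$$
The mirror-image bounds hold for $u_t^-$. The sum of $r^{2j_0}$ over $t\le\max D$ is at most $2m$.

Apply Lemma 4.2(2) term by term to (4.4) and its mirror image. It follows that the second line of (4.3), summed over $t\in\mathbb Z$, is at most $Cm(1+\mathcal E)$.

**Step II: summation over all cuts.** On the unit circle define
$$S(z)=\sum_{k,l}v(k)^\top W_{kl}\,v(l)\,z^{k-l}.$$
This is a nonnegative trigonometric polynomial of degree less than $m$, and $S(1)=v^\top M_1v$. With integrals taken against normalized arc length, comparison of coefficients gives
$$\sum_tu_t^{\pm\top}Wu_t^\pm=\int S|f|^2,\qquad \sum_tu_t^{+\top}Wu_t^-=\int S\operatorname{Re}(zf^2).$$
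Summing (4.3) over $t$ therefore yields
$$\int S\,\big(\operatorname{Re}(zf^2)-\cos\phi\,|f|^2\big)\le Cm(1+\mathcal E). \tag{4.5}$$

Write $1-rz=\varrho e^{\mathrm i\psi}$ with $|\psi|<\pi/2$. Then $\varrho\cos\psi\ge1/m$. Since $\phi=\nu\pi/2$, concavity of the cosine gives
$$\operatorname{Re}f^2-\cos\phi\,|f|^2=\varrho^{-\nu}(\cos\nu\psi-\cos\phi)\ge c\varrho^{-\nu}\cos\psi\ge\frac{c}{m\varrho^{1+\nu}}\ge\frac{c}{m^\alpha\varrho^2}.$$
Also $|1-z|\le2\varrho$, so $|(1-z)f^2|\le4$. Moreover $\int S=\sum_k\|v_{\{k\}}\|_N^2\le m$. Thus (4.5) implies
$$\int S\varrho^{-2}\le Cm^{1+\alpha}(1+\mathcal E). \tag{4.6}$$

**Step III: the value at $z=1$.** Assume $S\not\equiv0$. By the Fejér–Riesz theorem, $S=|P|^2$ on the circle for a polynomial $P$ of degree less than $m$ with no zeros in the open disk. Each zero $z_0$ satisfies
$$|r-z_0|^2-r|1-z_0|^2=(1-r)(|z_0|^2-r)\ge0 .$$
Hence $|P(1)|^2\le r^{1-m}|P(r)|^2\le3|P(r)|^2$. The Poisson inequality for the subharmonic function $|P|^2$ and (4.6) give
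$$v^\top M_1v\le3\int S\,\frac{1-r^2}{\varrho^2}\le Cm^\alpha(1+\mathcal E).$$

**Step IV: the other schedules.** For fixed $t$, the $2h$ matrices $\Theta^{t,l,\pm}$ sum to $(h+1)I$. Summing (4.2) over these schedules gives
$$\sum_\theta v^\top M_\theta v=(h+1)\,v^\top(M_1+R_1)v+(h-1)\|v\|_N^2-\sum_\theta v^\top R_\theta v .$$
By Step III and Lemma 4.2(2), the right side is at most $Cm^\alpha(1+\mathcal E)$. Every term on the left is nonnegative, so each obeys the same bound. ∎

**Lemma 4.5.** *There is a short $L\ge c\kappa^{\gamma_h}/\log^2\kappa$ that depends only on $h$ and $\kappa$.*

*Proof.* Consider the powers of two that satisfy $L^\alpha\log^2(2L)\le c_0\kappa$, with $c_0=c_0(h)$ small. We show by induction that each is short and has $\Omega_L\le2C_2$.

From $\Omega_1=1$ or the preceding step, we know that $\Omega_L\le8C_2$. For small $c_0$ this makes $L$ short and gives $\mathcal E\le1$. Lemma 4.4 then gives $\Omega_L\le2C_2$. The largest such power of two has the stated size. ∎

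## 5. A speed limit for bipartite tracking of asynchronous first-order MASs

**Theorem 5.1.** *For each $h\ge2$ and all sufficiently large $\kappa$, there is $L\ge c\kappa^{\gamma_h}/\log^2\kappa$ such that*
$$E_T\ge\tfrac13\cdot18^{-\lceil T/L\rceil}\qquad\text{for every }T\ge1 .$$
*The bound remains true if only test schedules are allowed.*

*Proof.* Take $L$ from Lemma 4.5. Divide $\{0,\dots,T-1\}$ into $j^*=\lceil T/L\rceil$ consecutive intervals $D_j$ of length at most $L$, and put $s_j=[a_{D_j}]$.

Let $u$ be supported in $D_j$ with $[u]\le1$. Triangularity gives
$$u^\top Na_{D_j}=u^\top N(a-\lambda Y_1a)+\lambda\sum_{i\le j}u^\top NY_1a_{D_i}-\sum_{i<j}u^\top Na_{D_i}.$$
Bound the three terms by Lemma 3.2(2), Lemma 4.1 and (4.1), respectively. Since $L$ is short,
$$u^\top Na_{D_j}\le4\varepsilon\sqrt\kappa+\frac18\sum_{i\le j}s_i+2\sum_{i<j}s_i .$$
Lemma 4.2(1) now gives $s_j\le32\varepsilon\sqrt\kappa+17\sum_{i<j}s_i$. By induction,
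$$\|a\|_N\le\sum_js_j\le2\cdot18^{j^*}\varepsilon\sqrt\kappa .$$

On the other hand, Lemma 3.2(3) says that $\|a\|_N^2\ge\kappa(1-\varepsilon^2)$. Hence $\varepsilon\ge\frac13\,18^{-j^*}$. This holds for every protocol and every $\varepsilon$ above its error on the test schedules. ∎

**Remark 5.2.** No constant depends on the number $d$ of exchanged variables. By Carathéodory's theorem in Lemma 3.1, networks with at most $(dT)^2+2$ followers suffice.

# Part II

We now attain the exponent and apply both bounds to unstable leaders.

## 6. Bipartite tracking of asynchronous first-order MASs at the optimal exponent

Put $\theta_*=\frac12(1+\frac1h)$, $\tau=1/\log\kappa$ and $\omega=c_1\tau$. The constant $c_1=c_1(h)\le1/40$ is chosen in the proof of Theorem 6.2. Define $\beta$, $J$, $\eta$ and $\rho$ by
$$(1+\beta)\frac\pi2+3\tau=\pi-\arcsin(\delta+2\tau),\qquad J=\Big\lceil\frac{\log(6\kappa/\tau)}{(1+\beta)\tau}\Big\rceil,\qquad \eta=\omega e^{-J\tau},\qquad \rho=1-\eta .$$
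For large $\kappa$ we have $0<\beta<1$ and $1+\beta=\alpha-O(\tau)$. Since $\kappa^{O(\tau)}=O(1)$,
$$J=O(\log^2\kappa),\qquad \eta\ge c\kappa^{-\gamma_h}/\log^2\kappa. \tag{6.1}$$

Let
$$F(s)=s\prod_{j=0}^{J-1}\frac{s+\omega e^{-(j+\beta)\tau}}{s+\omega e^{-j\tau}},\qquad \ell(z)=\frac{\omega}{F(z-\rho)-F(\eta)}=\sum_{k\ge1}\ell_kz^{-k}.$$
The function $\ell$ has a simple pole at $z=1$. The protocol is
$$\zeta_i(k)=x_i(k)=x_i(0)-\sum_{l<k}\ell_{k-l}\,w_i(l). \tag{6.2}$$
Thus $u_i$ is obtained from $w_i$ by the filter $-(z-1)\ell(z)$, which has order $J$.

**Lemma 6.1.** *For $\mu\in[\lambda,1]$, the function $Q_\mu=\mu\ell/(1+\theta_*\mu\ell)$ is analytic on $|z|\ge\rho$. There it satisfies*
$$|Q_\mu|\le\frac1{\theta_*(\delta+\tau)},\qquad |(1-z^{-1})Q_\mu|\le C\omega,$$
*with $C$ independent of $c_1$.*

*Proof.* Let $\mathcal I\subset[\eta,\omega]$ be the union of the intervals $[\omega e^{-(j+\beta)\tau},\omega e^{-j\tau}]$, $0\le j<J$. Then
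$$F(s)=s\exp\Big(-\int_{\mathcal I}\frac{dt}{s+t}\Big).$$
With $s=z-\rho$ and $b=\theta_*\mu\omega$, we have $Q_\mu=\mu\omega/(F(s)-F(\eta)+b)$.

From $1/(\eta+t)\ge1/t-\eta/t^2$ we obtain
$$0<F(\eta)\le3\eta e^{-\beta J\tau}\le\frac{\tau\omega}{2\kappa}\le\tau b. \tag{6.3}$$

*Case I: $|s|\le10\omega$.* By conjugation we may assume $\vartheta=\arg s\ge0$. The inequality $|s+\rho|\ge\rho\ge1/2$ gives $\cos\vartheta\ge-|s|$, so $\vartheta\le\pi/2+\tau/2$. We have
$$\arg F(s)=\vartheta+\int_{\mathcal I}\frac{\operatorname{Im}s}{|s+t|^2}\,dt .$$

As a function of $\log t$, the density $t\operatorname{Im}s/|s+t|^2$ is unimodal, with integral $\vartheta$ and maximum $\frac12\tan(\vartheta/2)\le1$. Its total variation is therefore at most $2$. The set $\log\mathcal I$ fills a fraction $\beta$ of each of $J$ cells of length $\tau$. Comparing the density with its mean on each cell gives
$$0\le\arg F(s)\le(1+\beta)\vartheta+2\tau\le\pi-\arcsin(\delta+2\tau).$$
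The value $F(0)=0$ lies in the same sector. Hence, by (6.3),
$$|F(s)-F(\eta)+b|\ge b(1-\tau)(\delta+2\tau)\ge b(\delta+\tau).$$
This proves the first bound. The second follows from $|1-z^{-1}|\le22\omega$.

*Case II: $|s|\ge10\omega$.* The integral in the formula for $F$ has modulus at most $1/9$, and $0\le b-F(\eta)\le\omega$. Hence $|Q_\mu|\le2\omega/|s|\le1/5$. Both bounds follow, using $|1-z^{-1}|\le2(|s|+\omega)$. ∎

**Theorem 6.2.** *For each $h\ge2$ and all sufficiently large $\kappa$, protocol (6.2) satisfies*
$$\|e(T)\|\le C\kappa^2\exp\Big(-\frac{cT}{\kappa^{\gamma_h}\log^2\kappa}\Big)\|e(0)\|$$
*for every network in $\mathcal H_\kappa$, all schedules and all $T$.*

*Proof.* For each follower put
$$\bar\theta(k)=\frac1h\sum_{l=0}^{h-1}\theta(k+l),\qquad \chi(k)=\sum_{l=0}^{h-2}\frac{h-1-l}{h}\,\theta(k+l).$$
Then $\bar\theta\in[1/h,1]$, so $|\bar\theta-\theta_*|\le\theta_*\delta$. Also $0\le\chi\le h$ and $\theta(k)-\bar\theta(k)=\chi(k)-\chi(k+1)$.

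Let $y=\mathscr He$ with $y(-1)=0$. Write $\nabla$ for the backward difference and $\chi^+(k)=\chi(k+1)$. With componentwise products,
$$\theta y=\theta_*y+\Delta,\qquad \Delta=(\bar\theta-\theta_*)y+\chi\nabla y-\nabla(\chi^+y).$$

The error system becomes $y=y^0-Q\Delta$. On the $\mu$-eigenspace of $\mathscr H$, the causal operator $Q$ has transfer function $Q_\mu$, and $y^0$ has transform
$$\mu(1-\theta_*Q_\mu)\frac{z}{z-1}\,e(0).$$
The factor $1-\theta_*Q_\mu$ vanishes at $z=1$, so this transform is analytic on $|z|\ge\rho$.

Use the norm $\|u\|_*^2=\sum_{k=0}^T\rho^{-2k}\|u(k)\|^2$, in which $\nabla$ has norm at most $3$. Parseval's identity and Lemma 6.1 give $\|y^0\|_*\le C\|e(0)\|/\eta$ and
$$\begin{aligned}
\|y\|_*&\le\|y^0\|_*+\frac{\delta}{\delta+\tau}\|y\|_*+C\|\nabla y\|_*+C\omega\|y\|_*,\\
\|\nabla y\|_*&\le3\|y^0\|_*+C\omega\big(\|y\|_*+\|\nabla y\|_*\big).
\end{aligned}$$
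Eliminate $\|\nabla y\|_*$ and use $\delta/(\delta+\tau)\le1-\tau$. This gives
$$\|y\|_*\le C\|y^0\|_*+(1-\tau+C\omega)\|y\|_* .$$
Choose $c_1$ so that $C\omega\le\tau/2$. Then
$$\|e(T)\|\le\kappa\rho^T\|y\|_*\le\frac{C\kappa}{\tau\eta}\,\rho^T\|e(0)\| .$$
The theorem follows from (6.1) and $\gamma_h<1$. ∎

Together, Theorems 5.1 and 6.2 place the lower and upper limits of $T/\log(1/E_T)$ between $c\kappa^{\gamma_h}/\log^2\kappa$ and $C\kappa^{\gamma_h}\log^2\kappa$.

**Example 6.3.** One has $\gamma_2\approx0.561$, $\gamma_3=3/5$ and $\gamma_{10}\approx0.719$. For large $h$, $\gamma_h=1-4/(\pi\sqrt h)+O(1/h)$. At $h=1$ the formula returns the synchronous exponent $1/2$.

## 7. Bipartite tracking of asynchronous general linear MASs

Now let the states be vectors, with
$$x_0(k+1)=Ax_0(k),\qquad x_i(k+1)=Ax_i(k)+Bu_i(k).$$
A linear protocol forms messages and measurements as in Definition 2.1 for all $k\ge0$, with matrices $a_k$. The input $u_i(k)$ is a linear function of $w_i(0),\dots,w_i(k)$, again with common, schedule-independent coefficients.

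We say that the protocol achieves *uniform bipartite tracking* if the supremum of $\|e(k)\|/\|e(0)\|$ over $\mathcal H_\kappa$, all schedules and all nonzero initial errors tends to zero. Let $\rho(A)$ denote the spectral radius of $A$.

**Theorem 7.1.** *Let $h\ge2$ and let $\kappa$ be sufficiently large.*

1. *If $B$ has full row rank and $\rho(A)<\exp(c\kappa^{-\gamma_h}/\log^2\kappa)$, then a linear protocol that uses only relative states achieves uniform bipartite tracking.*
2. *If $\rho(A)>\exp(C\kappa^{-\gamma_h}\log^2\kappa)$, then no linear protocol achieves uniform bipartite tracking, whatever $B$ is.*

*Proof.* *Sufficiency.* Put $\ell_0=0$ and $\zeta_i=x_i$. Using a right inverse of $B$, choose the inputs so that
$$Bu_i(k)=-\sum_{l\le k}(\ell_{k+1-l}-\ell_{k-l})A^{k+1-l}w_i(l).$$
Then $x_i(k)=A^kx_i(0)-\sum_{l<k}\ell_{k-l}A^{k-l}w_i(l)$.

By induction, $e(k)=(\Phi_k\otimes A^k)e(0)$, where $\Phi_k$ is the error map of (6.2) for the same network and schedules. Theorem 6.2 shows that $\|\Phi_k\|\|A^k\|\to0$ uniformly.

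*Necessity.* Fix a protocol and a time $k$. Choose unit vectors $u,v$ with $u^\top A^kv=\|A^k\|$. Restrict all initial states to multiples of $v$, and take $u^\top x_i(k)/\|A^k\|$ as the final position.

This is a protocol in the sense of Definition 2.1, with horizon $k$. The worst-case ratio $\|e(k)\|/\|e(0)\|$ of the original protocol is therefore at least $\|A^k\|E_k\ge\rho(A)^kE_k$. By Theorem 5.1 this tends to infinity. ∎

**Example 7.2.** Let the followers form a path of length $n$ with the leader attached at one end. Take coefficients $1/4$, arbitrary camps and $h=3$. Then $\kappa$ is of order $n^2$. Condition (6.5) of [3] admits only $\log\rho(A)=O(2^{-3n})$. Under the same rank assumption, the dynamic protocol of Theorem 7.1 admits $\log\rho(A)$ of order $n^{-6/5}/\log^2n$.

## 8. Conclusion

For linear protocols with common, schedule-independent coefficients on undirected signed networks, bounded asynchrony changes the optimal exponent of the condition number from $1/2$ to exactly $\gamma_h$. Time-varying gains, longer memory and additional messages cannot improve it. The same exponent governs how unstable a leader may be.

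It remains open whether the logarithmic factors can be removed, and whether networks without repelling edges admit a smaller exponent.
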